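# A Polynomial Accuracy Barrier for Corrected Adams–Bashforth and Other Bounded-History Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrected Adams–Bashforth (CAB) sampling improves accuracy by reweighting stored network evaluations, and learned solvers tune such weights at every step together with the noise schedule. The number of free parameters grows with the number $N$ of evaluations, so every convergence order might seem attainable. We show that it is not. Consider deterministic samplers that add to the state a linear combination of the last $k$ evaluations, taken at distinct noise levels. For each $k$ we construct one polynomial field on which the final error is $\Omega(N^{-p})$, with $p=O(k^5)$, whenever the steps are $O(1/N)$ and the coefficients are bounded relative to the gaps between levels. If $N$ and the coefficient-to-gap ratios are only bounded by $L$, the error is at least $L^{-P}$ for a fixed finite $P$. Both bounds allow adaptive weights and schedules. For noise-prediction samplers fixed in advance, similar bounds hold in total variation for Gaussian mixtures with exact scores, in a dimension depending only on $k$. It also follows that van der Houwen low-storage Runge–Kutta methods with distinct abscissae have an order barrier independent of the number of stages.

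## 1 Introduction

Flow and diffusion models generate a sample by integrating an ODE, at a cost measured in network function evaluations (NFEs). Multistep samplers reduce this cost by reusing a few recent evaluations [2, 3]. The CAB sampler of Roy and Nair [1] keeps three. It adds to an Adams–Bashforth step a multiple $\gamma_i$ of an extrapolation defect, and its proved order is two or three, depending on the predictor and the weights. Roy and Nair report further gains from a nonuniform grid and a longer corrector, and they propose adaptive corrections as future work.

How far can such tuning go? A sampler is judged only by its last iterate, so an error made at one step can be cancelled later. Each CAB step supplies two new parameters, a weight and a noise level, while any fixed order imposes finitely many conditions. Counting parameters therefore suggests no limit. Varying coefficients are already known to overcome Dahlquist's barrier [6, 7], and learned solvers optimize them directly for the final sample [4, 5].

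**Contribution:** We prove that bounded history limits the order of samplers that use distinct noise levels and coefficients of controlled size. In particular, under the hypotheses of the CAB convergence theorem, no choice of weights and schedule beats a fixed polynomial rate. This holds even if both are optimized with full knowledge of the field (Theorem 3.2). For noise-prediction samplers fixed in advance, the barrier persists with exact scores and with error measured between distributions (Theorem 3.3). The proof combines the order conditions into a sum of squares that cannot vanish. The exponents are not sharp, and the main point is that they do not depend on $N$.

## 2 Background and Related Work

For an affine Gaussian path $x_t=s_tx_0+\sigma_t\epsilon$, the variables $y=x/s$ and $\rho=\sigma/s$ turn the sampling ODE into

$$\frac{dy}{d\rho}=\epsilon(y,\rho); \tag{1}$$

see [1, Lemma 3.1]. We integrate from $\rho_{\max}$ to $\rho_{\min}$, where $0\le\rho_{\min}<\rho_{\max}<\infty$ are fixed. Constants may depend on this interval. For a data distribution $q_0$, the noisy marginals are $q_\rho=q_0*\mathcal N(0,\rho^2I)$, and the exact field is $\epsilon=-\rho\nabla\log q_\rho$.

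Write $h_i=\rho_{i+1}-\rho_i$, $r_i=h_i/h_{i-1}$ and $\epsilon_i=\epsilon(y_i,\rho_i)$. After an Euler step and a two-step Adams–Bashforth step, CAB computes

$$y_{i+1}=y_{i+1}^{\rm AB}+\gamma_ih_i\bigl(\epsilon_i-(1+r_{i-1})\epsilon_{i-1}+r_{i-1}\epsilon_{i-2}\bigr), \tag{2}$$

where $y^{\rm AB}_{i+1}$ is the two- or three-step predictor.

**Lower bounds for samplers:** The closest work is by Kim et al. [9]. They bound the error of one update by its distance from the span of the stored evaluations, and they point out that this does not preclude gains from schedule or endpoint learning. Table 1 lists other bounds. Outside the class studied here, there are samplers whose order grows with the budget [14] and samplers with polylogarithmic dependence on accuracy [13].

| Result | Samplers covered | Scope |
|---|---|---|
| Jiao et al. [8] | DDIM and a second-order solver | Sharp orders for prescribed coefficients |
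| Kim et al. [9] | Arbitrary scalar coefficients | Error of one step |
| Becker et al. [10] | Oblivious score-span algorithms | Gaussian targets; bound exponentially small in $N$ |
| Xun and Price [11]; see also [12] | All algorithms | Growing dimension and inexact scores |
| This work | Bounded history, distinct levels, controlled coefficients | Fixed dimension; final error at least a power of $1/N$ |

*Table 1: Lower bounds for diffusion samplers.*

**Order barriers:** Dahlquist's barrier assumes constant coefficients [6], and Butcher's barriers weaken as stages are added [15]. Splitting methods have a barrier independent of the number of stages, but it requires positive coefficients [20]. We impose no signs, and we know of no earlier stage-independent barrier for the class below. Our starting point is the matrix $M$ of Burrage and Butcher [17], which governs quadratic invariants [18] and pseudo-symplectic order [19]. The test equation is a version of Butcher's system indexed by rooted trees [15].

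## 3 An Accuracy Barrier for Bounded History

### 3.1 Samplers with bounded history

A *sampler* with $N$ evaluations has nodes $\rho_0,\dots,\rho_{N-1}\in[\rho_{\min},\rho_{\max}]$ and real coefficients $a_{nj}$, $b_j$. It computes

$$y_n=y_0+\sum_{j<n}a_{nj}\,\epsilon(y_j,\rho_j)\quad(n<N),\qquad y_{\rm out}=y_0+\sum_{j<N}b_j\,\epsilon(y_j,\rho_j). \tag{3}$$

It has *history $k$* if $a_{nj}=b_j$ whenever $n\ge j+k$. This includes every update that adds to the state a linear combination of the last $k$ evaluations. CAB has history 3.

Let $\alpha_j=\max\{|b_j|,\max_n|a_{nj}|\}$ and $g_j=\min\{1,\min_{l\ne j}|\rho_j-\rho_l|\}$. For $K,L\ge2$, we say that a sampler

- is *$K$-regular* if $\alpha_j\le Kg_j$ and $|\rho_{j+1}-\rho_j|\le K/N$ for all $j$;
- has *size at most $L$* if $N\le L$ and $\alpha_j\le Lg_j$ for all $j$.

The total weight $\sum_j\alpha_j$ is at most $K^2$ in the first case and $L^2$ in the second. Neither definition requires consistency or monotone nodes.

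### 3.2 Quadratic residuals

Write $t_j$ for the nodes, and put $a_{nj}=0$ for $n\le j$. *Stage monomials* are the formal expressions generated from $1$ and $t$ by products and by $\varphi\mapsto A\varphi$. They are evaluated at indices, with $(A\varphi)_n=\sum_ja_{nj}\varphi_j$. The degree of a monomial counts the occurrences of $t$ and $A$. Define

$$M_{ij}=b_ib_j-b_ia_{ij}-b_ja_{ji},\qquad \langle\varphi,\psi\rangle=\sum_{i,j}M_{ij}\varphi_i\psi_j .$$

We call $\langle\varphi,\psi\rangle$ a *residual* of degree $\deg\varphi+\deg\psi+2$. It measures the sampler's failure to obey integration by parts.

**Lemma 3.1 (Residuals cannot all be small).** *For each $k\ge1$ there is an integer $p=O(k^5)$ with the following property. Fix $b_*>0$. For a history-$k$ sampler with $|\sum_jb_j|\ge b_*$, let $\delta$ be the largest absolute value of a residual of degree at most $p$.*

1. *If the nodes are distinct, then $\delta>0$.*
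2. *If the sampler has size at most $L$, then $\delta\ge L^{-P}$.*
3. *If the sampler is $K$-regular, then $\delta\ge\lambda_KN^{-p}$.*

*Here $P<\infty$ and $\lambda_K>0$ depend only on $k$, $b_*$, the interval, and, for $\lambda_K$, on $K$.*

The proof occupies Appendices A.1–A.3. For $k=1$ the obstruction is simply $\langle1,1\rangle=\sum_jb_j^2$. With more history, neighbouring evaluations contribute cross terms of either sign. The proof removes these terms using the fact that two nearby states differ in only a few evaluations, whose nodes can be detected by polynomials of bounded degree. Appendix A.6 shows this in one explicit identity for $k=3$.

### 3.3 Lower bounds

Below, $p$ is the integer from Lemma 3.1. The constants $P$ and $\lambda_K$ may change between statements, but never depend on $N$, $L$ or the sampler.

**Theorem 3.2 (One field is hard for all weights and schedules).** *For every $k$ there is a polynomial field $\epsilon$ in finite dimension such that every history-k sampler for (1), started at $y(\rho_{\max})=0$, satisfies*

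$$\|y_{\rm out}-y(\rho_{\min})\|\ \ge\ \begin{cases}\lambda_KN^{-p}&\text{if it is $K$-regular},\\ L^{-P}&\text{if it has size at most }L.\end{cases}$$

The field and initial state are fixed. The theorem therefore applies to the coefficients and nodes that any adaptive rule produces on this instance.

A general field need not be a score, and an incorrect trajectory can still produce the correct distribution. The next result addresses both points. For $B\ge1$, let $\Pi_B$ be the law of the random density

$$q_0(y)\ \propto\ e^{-\kappa\|y\|^2/2}\Bigl(1+\sum_{r=1}^Jw_re^{\kappa\mu_r\cdot y}\Bigr),\qquad y\in\mathbb R^d. \tag{4}$$

Here $w_r\in[0,1]$, $\mu_r\in[0,1]^d$ and $\kappa\in(0,\kappa_0]$ are independent and uniform, with $\kappa_0=1/\bigl(4(d+1)(1+\rho_{\max})B\bigr)$. Each density is a mixture of $J+1$ Gaussians with means in the unit cube and common covariance $\kappa^{-1}I$.

**Theorem 3.3 (Exact scores and total variation).** *For every $k$ there are $d$ and $J$ with the following property. Fix a history-$k$ sampler, independently of the data and the initial state. Run it with the exact field of (4) from $y_0\sim q_{\rho_{\max}}$. Then*

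$$\mathbb E_{q_0\sim\Pi_B}\,{\rm TV}\bigl({\rm Law}(y_{\rm out}),q_{\rho_{\min}}\bigr)\ \ge\ \begin{cases}\lambda_KN^{-2p}&\text{if it is $K$-regular and }B=K^2,\\ L^{-P}&\text{if it has size at most $L$ and }B=L^2.\end{cases}$$

In the regular case the distribution of hard instances does not depend on $N$. The two theorems are proved in Appendices A.4 and A.5.

## 4 Consequences

**Tuning CAB.** The convergence theorem of [1] assumes a strictly monotone grid, bounded weights, and step ratios bounded above and below. These assumptions give $\alpha_j\le Kg_j$ for a fixed $K$, so CAB has size at most $\max\{N,K\}$. Its error in Theorem 3.2 is thus at least $N^{-P}$ for all $N\ge K$, on every admissible schedule. The exponent does not depend on $K$.

The total weight is also bounded, so the iterates of our triangular test system stay in a fixed ball. A smooth cutoff then makes the field globally Lipschitz, as [1] requires. The same conclusions hold for the longer corrector in the appendix of [1], which has history 4.

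**History needed for high accuracy.** With fixed history, error $\varepsilon$ on the hard field requires size at least $\varepsilon^{-1/P}$. Polynomially large weights therefore cannot give superpolynomial convergence. Among regular samplers, the best order valid for all smooth problems lies between $k$ and $O(k^5)$. Order $k$ is attained by the usual $k$-step Adams–Bashforth method with geometrically growing initial steps.

**Low-storage Runge–Kutta methods.** An explicit method has the $k$-register van der Houwen form if $a_{ij}=b_j$ for $i-j\ge k$ [16].

**Corollary 4.1.** *A real method of this form with distinct abscissae has order less than $p=O(k^5)$, whatever its number of stages.*

Distinctness cannot be dropped. Fixed-point iteration for the implicit midpoint rule has history 2 and repeats its node. Composing sufficiently iterated midpoint steps as in [21] gives every order.

## 5 Conclusion

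For linear samplers with distinct noise levels and controlled coefficients, tuning more steps cannot replace storing more evaluations. The attainable order is bounded in terms of the history alone. This limits both the adaptive corrections proposed for CAB and the endpoint training of scalar coefficients. The exact barrier, even for history 3, is not determined here.

## Appendix A: Proofs

### A.1 Local identities generated by the residuals

A *table* over an ordered field consists of elements $t_j,b_j,a_{nj}$, for $n,j\in\mathbb Z$, with $a_{nj}=0$ for $n\le j$ and $a_{nj}=b_j$ for $n\ge j+k$. Put $a_{\infty j}=b_j$. An index $j$ is *live* if some $a_{nj}$ is nonzero. A table is *finite* if it has finitely many live indices, and *separated* if its live indices have distinct nodes.

A sampler gives a finite table. Set $a_{nj}=b_j$ for $0\le j<N\le n$, make the remaining columns zero, and extend the nodes constantly at both ends.

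We work with arrays $x_C^n$, where $n\in\mathbb Z\cup\{\infty\}$ and $C=(c_1,\dots,c_r)\in\mathbb Z^r$. The *head* of $C$ is $c_1$, and its *diameter* is $\max C-\min C$. An omitted superscript means $n=\infty$. For tuples $C,C'$ with heads $c,c'$, define

$$(x\diamond z)^n_{C,C'}=x^n_Cz^n_{C'}-x^n_Cz^{c}_{C'}-z^n_{C'}x^{c'}_C . \tag{5}$$

Taking both factors to be the array $a_{nj}$ gives

$$m^n_{ij}=a_{ni}a_{nj}-a_{ni}a_{ij}-a_{nj}a_{ji},\qquad m_{ij}=M_{ij}.$$

A *kernel* is an array built from $m$ by finitely many of these operations:

- taking the $\diamond$-product of two kernels;
- permuting the positions of the tuple;
- multiplying by a homogeneous polynomial, with rational coefficients, in the differences $t_{c_u}-t_{c_v}$;
- *appending* an entry $l$, that is, forming $x^n_C\,(a_{c_ul}-a_{c_vl})$ for fixed positions $u,v$.

A kernel is a homogeneous polynomial in coefficients and node differences, so it has a degree.

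**Lemma A.1.** *Every kernel $x$ has the following properties.*

(a) *$x_C^n=0$ for $n\le\max C$, and $x^n_C=x_C$ for $n\ge\max C+k$.*

(b) *If $x^n_C\ne0$, then $C$ has live entries and diameter at most $R(x)$. Here $R(m)=k$ and $R(x\diamond z)=R(x)+R(z)+k$. Appending adds $k$, and the other operations leave $R$ unchanged.*

(c) *If $c\in C$ and $a_{ic}=0$ for all $i\in C\cup\{n\}$, then $x^n_C=0$.*

(d) *On finite tables, $\sum_Cx_C$ is a fixed polynomial, without constant term, in the residuals of degree at most $\deg x$.*

*Proof.* Properties (a)–(c) hold for the array $a_{nj}$, with $R=0$. We check that (5) preserves them.

If the largest entry lies in $C'$, then $z^c_{C'}=0$ and the remaining terms contain $z^n_{C'}$. By symmetry this gives the first part of (a), and the second part is immediate. For (b), every term contains a value of $x$ at $C$ and a value of $z$ at $C'$. If $\min C'\ge\max C+k$, then (5) equals $z^n_{C'}(x^n_C-x_C)$, which vanishes by (a). For (c), if the entry in question lies in $C$, then $x^n_C=x^{c'}_C=0$.

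An appended factor vanishes unless $\min C-k<l<\max C$ and $a_{il}\neq0$ for some $i\in C$. So appending preserves (a)–(c), as do the other two operations.

For (d), fix stage monomials $\varphi_u$ and put $X(n)=\sum_Cx^n_C\prod_u(\varphi_u)_{c_u}$. Let $w=\deg x+\sum_u\deg\varphi_u$. We prove two statements together by induction:

- on $\mathbb Z$, $X$ is a fixed linear combination of stage monomials of degree $w$;
- $X(\infty)$ is a fixed polynomial, without constant term, in residuals of degree at most $w$.

For $m$ we have $X=(A\varphi_1)(A\varphi_2)-A(\varphi_1A\varphi_2)-A(\varphi_2A\varphi_1)$ and $X(\infty)=\langle\varphi_1,\varphi_2\rangle$. For $x\diamond z$ the sum is $XZ-X'-Z'$, where $X'$ is $X$ with its first monomial multiplied by $Z$, and $Z'$ is defined symmetrically. Summing an appended entry against $\psi$ produces the factor $(A\psi)_{c_u}-(A\psi)_{c_v}$. In both cases the induction hypothesis applies by linearity. The remaining operations are immediate. ∎

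### A.2 A nonzero sum of squares

**Proposition A.2.** *There is $p=O(k^5)$ with the following property. Let $\mathcal T$ be a set of separated tables over an ordered field, not all with $b=0$. Then there is a kernel $x$ of degree at most $p$, with some positions marked, such that*

$$F(i)=\sum_{C:\ \text{the smallest marked entry is }i}x_C$$

*is nonnegative for every table in $\mathcal T$ and every $i$, and is positive at least once.*

In this proof a tuple always comes with a table from $\mathcal T$, and maxima range over both. The *support* of a kernel $x$ is the set of tuples with $x_C\ne0$. Note that $x^n_C$ can be nonzero outside the support when $n$ is finite. Let $V(c_1,\dots,c_r)=\prod_{u<v}(t_{c_u}-t_{c_v})$. On live indices, $V$ is nonzero exactly when the indices are distinct.

We use three constructions.

**Listing.** This is a polynomial version of Prony's idea of recovering a sparse measure from its moments. Let

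$$S(C)=\{l:\ a_{cl}\text{ is not the same for all }c\in C\}\subset(\min C-k,\ \max C).$$

Let $\mathcal C$ be a nonempty set of tuples, each having $x_C^n\ne0$ for some $n$. Choose $C^*\in\mathcal C$ maximizing $q=|S(C)\setminus\{c_1\}|$. For each $l^*\in S(C^*)\setminus\{c_1^*\}$, choose positions $u,v$ with $a_{c^*_ul^*}\ne a_{c^*_vl^*}$. Append entries $l_1,\dots,l_q$ using these pairs of positions, and multiply by $V(c_1,l_1,\dots,l_q)$.

The total multiplier does not depend on $n$, and it is nonzero at some extension of $C^*$. For $C\in\mathcal C$, a nonzero multiplier requires $q$ distinct elements of $S(C)\setminus\{c_1\}$. By maximality, the new entries then list this set exactly.

A listing adds $O(q^2)$ to the degree. Wherever the multiplier is nonzero, the listing preserves the largest entry and adds at most $k$ to the diameter.

**Orientation.** Choose $C^*\in\mathcal C$ maximizing $|S(C)|$, permute positions so that its head is its largest entry, and then list. Since $c_1^*\notin S(C^*)$, we have $q=\max_{\mathcal C}|S(C)|$. For $C\in\mathcal C$, a nonzero multiplier therefore forces $c_1\notin S(C)$. This means $a_{cc_1}=0$ for all $c\in C$.

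If the new kernel is nonzero at an extension of $C\in\mathcal C$ with superscript $n$, then

$$a_{nc_1}\ne0\quad\text{and}\quad\max C<c_1+k. \tag{6}$$

The first statement is Lemma A.1(c). If the second failed, then $n>\max C\ge c_1+k$ would give $a_{nc_1}=b_{c_1}=a_{\max C,\,c_1}=0$.

**Squaring.** Suppose a kernel is indexed by pairs $(E,E')$ of tuples of length $r$, with the same marked positions in each half. Let $Q(E)$ be the set of marked entries. Suppose that its value on $\mathcal T$, at $n=\infty$, is

$$G(E)\,G(E')\,\mathbf 1\{Q(E)=Q(E')\}. \tag{7}$$

Assume that $G\not\equiv0$, and that $G(E)\ne0$ only if $E$ has live entries, distinct marked entries, and diameter at most $R$.

Multiply by $\phi(E)\phi(E')$, where $\phi$ is a monomial in the nodes of $E$, each centred at the mean of the marked nodes. Then

$$F(i)=\sum_{Q:\ \min Q=i}\Bigl(\sum_{E:\ Q(E)=Q}G(E)\phi(E)\Bigr)^2\ge0 .$$

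Fix a table and a set $Q$ for which some $G(E)$ is nonzero. Among these $E$ the centre is fixed, and each entry ranges over at most $2R+1$ indices with distinct nodes. By Lagrange interpolation, a polynomial of degree at most $2R$ in each variable isolates one such $E$. Hence some monomial makes the inner sum nonzero. It therefore suffices to reach (7), at an extra cost of $4rR$ in degree.

**Step 1: enlarge the tuples.** The *breadth* of a kernel is the largest number of distinct entries of a tuple in its support. Since $m_{ii}=b_i^2$, the breadth of $m$ is positive.

Start with $x=m$. While the breadth is at most $11k$ and some permutation $x'$ of $x$ makes $x'\diamond m$ broader than $x$, replace $x$ by $x'\diamond m$. This stops within $11k$ rounds. The resulting $x$ has degree and length $O(k)$, and $R(x)=O(k^2)$.

Let $\beta$ be its breadth. Permute positions so that some supported tuple has distinct first $\beta$ entries, and set $\bar x=x\,V(c_1,\dots,c_\beta)$. Whenever $\bar x^n_C\ne0$, these entries are distinct. On the support of $\bar x$, they include every entry of $C$.

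**Step 2: the case $\beta\le11k$.** In this case the breadth could not be increased. Let $C$ have at least $\beta$ distinct entries, let $c\in C$, and let $l>c$ satisfy $l\notin C$ and $b_l\ne0$. Permuting $c$ to the head gives

$$0=(x'\diamond m)_{C,l,l}=b_l^2\,(x_C-x_C^l). \tag{8}$$

Orient $\bar x$ with respect to its support, permuting only the first $\beta$ positions, and call the result $z$. Let $E,E'$ extend $C,C'$ and have heads $c>c'$. Then

$$(z\diamond z)_{E,E'}=z_E\,(z_{E'}-z^c_{E'}).$$

Suppose this is nonzero. Then $b_c\ne0$ by (6). The multipliers do not depend on the superscript, so (8) forces $c\in C'$. Hence $z^c_{E'}=0$, the tuple $E'$ is supported, and $c\in\{c'_2,\dots,c'_\beta\}$.

Multiplying by $\prod_{u=2}^\beta(t_c-t_{c'_u})(t_{c'}-t_{c_u})$ therefore removes every term with $c\ne c'$. When $c=c'$, we have $(z\diamond z)_{E,E'}=z_Ez_{E'}$. We obtain (7), with the heads marked and $G(E)=z_E\prod_{u=2}^\beta(t_c-t_{c_u})$.

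**Step 3: preparation when $\beta>11k$.** Now $\bar x_C^n\ne0$ implies that $C$ has diameter at least $11k$.

Call $l$ an *observer* if $M_{ll'}\ne0$ for some $l'$, and count $\infty$ as an observer. Say that $n$ *reaches* $l$ if some product $a_{nl_1}a_{l_1l_2}\cdots$ of one, two or three coefficients, ending at $l$, is nonzero. If $m^n_{ll'}\ne0$, then $n$ reaches $l$ using at most two coefficients.

We construct a kernel $z$ with nonempty support, whose supported tuples have observers as heads. In addition, for every observer $n$ and every tuple $C$ with head $c$, it will satisfy

$$z^n_C\ne0\ \Longrightarrow\ n\text{ reaches }c,\qquad\max C<c+3k,\qquad\min C<c-8k. \tag{9}$$

The last inequality follows from the preceding one, because the diameter is at least $11k$.

Orient $\bar x$ with respect to the set of tuples having $\bar x^n_C\neq0$ for some observer $n$, and call the result $\tilde x$. If its support is nonempty, take $z=\tilde x$. The required properties follow from (6) and $M_{cc}=b_c^2$.

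Otherwise $\tilde x^l_C\ne0$ for some $C$ and some finite observer $l$. Take $z=m\diamond\tilde x$, so that

$$z^n_{l,l',C}=\tilde x^n_C\,(m^n_{ll'}-m^c_{ll'})-m^n_{ll'}\,\tilde x^l_C,$$

where $c$ is the head of $C$. At $n=\infty$ this equals $-M_{ll'}\tilde x^l_C$. The support is therefore nonempty, and its heads $l$ are observers.

To check (9), let $n$ be an observer with $z^n_{l,l',C}\ne0$. Then $|l-l'|\le k$.

- If the last term is nonzero, then $n$ reaches $l$ and $\max C<l$.
- Otherwise $\tilde x^n_C\ne0$ and $m^n_{ll'}\ne m^c_{ll'}$. By (6), $a_{nc}\ne0$ and $\max C<c+k$. Since $n>c$, Lemma A.1(a) gives $c<\max\{l,l'\}+k$, so $\max C<l+3k$. One of $m^n_{ll'}$ and $m^c_{ll'}$ is nonzero, so $n$ reaches $l$.

This proves (9) for the new head $l$.

Finally, apply listing three times, each time with respect to the current support, and keep the name $z$. The properties above persist. Let $\Lambda(C)$ denote the last list. For supported $C$ with head $c$,

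$$c\notin\Lambda(C),\qquad\Lambda(C)\supset\{l\ge c-8k:\ c\text{ reaches }l\}. \tag{10}$$

Indeed, before these listings the tuple has an entry $e<c-8k$, and $a_{el}=0$ for all $l\ge c-8k$. Each listing therefore captures one more link of a chain from $c$ to such an $l$. The set $S$ only grows when entries are appended.

**Step 4: remove the cross terms.** For tuples $C_1,\dots,C_s$ indexing $z$, called *blocks*, with heads $e_1,\dots,e_s$, put

$$H(C_1,\dots,C_s)=\prod_{u,v}\ \prod_{l\in\Lambda(C_u)}(t_l-t_{e_v}).$$

By (10), $H\ne0$ implies:

$(*)$ If $C_u$ is supported, then $e_u$ reaches no head $e_v\ge e_u-8k$.

*Claim. Let $Y$ be a $\diamond$-product of $s$ copies of $z$, bracketed in any way. At blocks satisfying $(*)$, its value is $\prod_uz_{C_u}$ if the set of heads has diameter less than $2k$, and is zero otherwise.*

The case $s=1$ is trivial. Write $Y=Y_1\diamond Y_2$, and let $c,c'$ be the heads of the two factors. Suppressing tuples,

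$$Y=Y_1Y_2-Y_1Y_2^c-Y_2Y_1^{c'}.$$

Let $\tau$ be the largest entry in the second factor. Let $D$ be a block of that factor containing $\tau$, and let $e$ be its head. Repeated use of (5) and Lemma A.1(a) shows that $Y_2^c$ is a multiple of $z^c_D$.

Suppose $Y_1Y_2^c\ne0$. By induction the blocks of $Y_1$ are supported, so $c$ is an observer. By (9), $c$ reaches $e$ and $\tau<e+3k$. By $(*)$, $e<c-8k$. Hence $Y_2^c=Y_2$ and $Y_1^{c'}=0$. So $Y=0$ and the heads have diameter greater than $2k$, as claimed. The case $Y_2Y_1^{c'}\ne0$ is symmetric.

In the remaining case $Y=Y_1Y_2$. If the heads have diameter less than $2k$, induction gives the claim. Otherwise, suppose for contradiction that $Y_1Y_2\ne0$. Then all blocks are supported, and the heads within each factor have diameter less than $2k$. Since $Y_2^c=0\ne Y_2$, we have $c<\tau+k<e+4k$. Together with the symmetric inequality, this shows that any two heads differ by less than $8k$.

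Choose heads $f\ge f'+2k$. Since $f'$ is an observer, $M_{f'l}\ne0$ for some $l\le f'+k$. Then $m^f_{f'l}=M_{f'l}\ne0$, so $f$ reaches $f'$. This contradicts $(*)$ and proves the claim.

**Step 5: form the square.** Let $s$ be the largest number of supported blocks in one table that have $H\ne0$ and distinct heads of diameter less than $2k$. Then $s\le2k$, and $s\ge1$ by (10).

Take a $\diamond$-product of $2s$ copies of $z$. Split the blocks into halves $E,E'$, and mark all block heads. Multiply by $H(E,E')$ and by the Vandermonde product of the heads in each half.

By the claim, a nonzero term has all blocks supported and heads of diameter less than $2k$. Selecting one block for each distinct head gives a family of the kind that defines $s$. So there are at most $s$ distinct heads. Each half already has $s$, and hence $Q(E)=Q(E')$. In that case $H(E,E')=H(E)^2H(E')^2$. We have reached (7), with

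$$G(E)=V(e_1,\dots,e_s)\,H(E)^2\prod_{u=1}^sz_{C_u}\cdot\mathbf 1\{\operatorname{diam}Q(E)<2k\},$$

and $G\not\equiv0$ by the choice of $s$.

It remains to count degrees. We used at most four listings, each with $q=O(k^2)$. So $z$ has degree $O(k^4)$, and its supported tuples have length and diameter $O(k^2)$. The $2s\le4k$ copies contribute $O(k^5)$. The factor $H$ and the Vandermonde products contribute $O(k^4)$. Squaring, with $r=O(k^3)$ and $R=O(k^2)$, contributes $O(k^5)$. The kernel of Step 2 obeys the same bound. ∎

### A.3 Proof of Lemma 3.1

By Lemma A.1, any $F(i)$ from Proposition A.2 is a fixed homogeneous polynomial, of degree $w\le p$, in finitely many coefficients and node differences near $i$. For a sampler it vanishes outside $0\le i<N$, and

$$\sum_iF(i)=O(\delta)\qquad\text{when }\delta\le1. \tag{11}$$

**Part 1.** Apply the proposition to the sampler's own table. The sum in (11) is positive, so $\delta>0$.

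**Part 2.** If the claim fails, there are samplers of size at most $L_\nu$ with $\delta_\nu<L_\nu^{-\nu}$, for $\nu=1,2,\dots$. We use Robinson's asymptotic field [22].

Fix a nonprincipal ultrafilter on the indices $\nu$. Call a real sequence *moderate* if, for some $n$, it is bounded in absolute value by $L_\nu^n$ for almost all $\nu$. Call it *negligible* if, for each $n$, it is bounded in absolute value by $L_\nu^{-n}$ for almost all $\nu$. Moderate sequences modulo negligible ones form an ordered field $\mathbb F$, since a non-negligible sequence has a moderate inverse.

For every integer sequence $(i_\nu)$, shifting the $\nu$th table by $i_\nu$ gives a table over $\mathbb F$. Let $\mathcal T$ be the set of all these tables. They are separated, because

$$\min\{|a_{nj}|,|a_{n'l}|\}\le L_\nu|t_j-t_l|\qquad(j\ne l). \tag{12}$$

Not all of them have $b=0$, since $\max_j|b_j|\ge b_*/L_\nu$.

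Take $F$ from Proposition A.2. Choosing $i_\nu$ to minimize $F_\nu(i)$ shows that the largest negative part of any term is negligible. There are at most $L_\nu$ nonzero terms, so the sum of all negative parts is negligible too. Some other sequence of terms is positive in $\mathbb F$. Thus $\sum_iF_\nu(i)$ is not negligible, contradicting (11).

**Part 3.** If the claim fails, there are $K$-regular samplers with $N^p\delta\to0$. Part 2 forces $N\to\infty$. We take a local weak limit, as in [23].

Shift each table by a uniformly random index in $\{0,\dots,N-1\}$. Subtract the new $t_0$ from all nodes, and multiply all nodes and coefficients by $N$. The coefficients are then bounded by $K^2$, and $|t_j|\le K|j|$. By compactness of the product space, a subsequence converges in law.

Let $\mathcal T$ be the topological support of the limit. The closed condition (12), with $K$ in place of $L_\nu$, shows that its tables are separated. Also $|\mathbb Eb_0|=\lim|\sum_jb_j|\ge b_*$. Proposition A.2 and continuity give $F$ and $i$ with $\mathbb EF(i)>0$. On the other hand, boundary terms contribute $O(1/N)$, so (11) gives

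$$\mathbb EF(i)=\lim N^{w-1}\sum_jF(j)=0 .$$

This is a contradiction. ∎

### A.4 Proofs of Theorem 3.2 and Corollary 4.1

Take one coordinate $v_\varphi$ for each stage monomial $\varphi$ of degree less than $p$. Let $f_\varphi(t,v)$ be $\varphi$ with each outermost factor $A\psi$ replaced by $v_\psi$. The test system is

$$\frac{dv_\varphi}{dt}=f_\varphi(t,v), \tag{13}$$

with $t=\rho$ and initial state zero. It is triangular when ordered by degree, so its solution exists globally.

By induction on degree, the sampler's value of $v_\varphi$ at index $n$ is $(A\varphi)_n$, and its output is $\sum_jb_j\varphi_j$. For $\deg\varphi+\deg\psi+2\le p$, consider

$$I(v)=v_\varphi v_\psi-v_{\varphi A\psi}-v_{\psi A\varphi}.$$

The product rule shows that $I$ vanishes along the exact solution. At the sampler's output it equals $\langle\varphi,\psi\rangle$.

Let $e$ be the final error. We may assume $e\le\min\{1,(\rho_{\max}-\rho_{\min})/2\}$, since otherwise the bounds hold after adjusting constants. Then $\delta=O(e)$. The coordinate with $\varphi=1$ gives $|\sum_jb_j|\ge(\rho_{\max}-\rho_{\min})/2$. Lemma 3.1 now proves the theorem.

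For the corollary, the abscissae are $t=A1$, and stage monomials correspond to rooted trees. The order conditions through order $p$ imply that one step from $t=0$ to $t=1$ integrates (13) exactly. Then $\sum_jb_j=1$ and $\delta=0$. This contradicts part 1 of Lemma 3.1, whose proof does not involve the interval. ∎

### A.5 Proof of Theorem 3.3

Put $t=\rho^2/2$, $T_0=\rho_{\max}^2/2$ and $T_1=\rho_{\min}^2/2$. The sampler becomes a history-$k$ scheme for the field $-\nabla\log q$, with nodes $t_j$ and coefficients $\rho_ja_{nj}$, $\rho_jb_j$. Since $\rho_j|\rho_j-\rho_l|\le2|t_j-t_l|$, regularity and size change by at most a constant factor. The total weight is at most $\rho_{\max}B$.

From now on $a,b,M,\delta$ refer to this scheme. Let $\tau$ be the expected total variation. Implicit constants do not depend on the sampler or on $B$.

**Step 1: total variation controls Taylor coefficients.** With $s=1+2\kappa t$ and $\xi_r=\kappa\mu_r$, the noisy density is a constant multiple of

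$$u(t,y)=s^{-d/2}e^{-\kappa\|y\|^2/(2s)}\Bigl(1+\sum_rw_re^{(\xi_r\cdot y+t\|\xi_r\|^2)/s}\Bigr). \tag{14}$$

This function solves $\partial_tu=\Delta u$. We have $\nabla\log u=(\kappa/s)(\bar\mu-y)$, where $\bar\mu$ is a weighted average of $0$ and the $\mu_r$. Differentiating gives $\|\nabla^2\log u\|\le(d+1)\kappa$.

The total weight times this bound is at most $1/4$. By induction, every iterate and the output map $\Psi$ have Jacobians within $1/3$ of the identity. So $\Psi$ is a diffeomorphism. Define

$$\mathcal E=\log u(T_1,\Psi(y))+\log\det\nabla\Psi(y)-\log u(T_0,y).$$

Changing variables gives ${\rm TV}=\frac12\int q_{\rho_{\max}}(y)\,|e^{\mathcal E}-1|\,dy$.

Write $\kappa=\kappa_0\kappa'$, and view $\mathcal E$ as a function of $(\kappa',w,\mu,y)$ on the unit cube. It is uniformly bounded there, and so is each of its derivatives. To see this, note that $\kappa_0^{-1}\nabla\log u$ has uniformly bounded derivatives for bounded $y$, and that $\kappa_0$ times the total weight is bounded. When (3) is differentiated, the highest derivatives of earlier iterates enter with total coefficient at most $1/4$. All other terms are bounded by induction on the order.

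On the cube, $q_{\rho_{\max}}\gtrsim\kappa^{d/2}\ge\kappa^d$. Hence $\|(\kappa')^d\mathcal E\|_{L^1}\lesssim B^d\tau$.

If all derivatives of a function $f$ on the cube have fixed bounds, then $|\partial^\alpha f(0)|\lesssim\|f\|_{L^1}^{1/2}$. Indeed, let $n$ be $|\alpha|$ plus the dimension of the cube. Comparing $f$ with a Taylor polynomial on a subcube of side $h$ gives $|\partial^\alpha f(0)|\lesssim h^{-n}\|f\|_{L^1}+h^n$, and we optimize $h$.

Call a quantity *small* if it is $O(B^{O(1)}\tau^{1/2})$. We have shown that every fixed Taylor coefficient of $\mathcal E$ in $(\kappa,w,\mu)$, at the origin and at $y=0$, is small. The coefficient of $\kappa$ is

$$d\Bigl(\sum_jb_j+T_0-T_1\Bigr). \tag{15}$$

**Step 2: formal solutions of the heat equation.** Regard (14) as a function of independent parameters $(\kappa,w,\xi)$. The coefficient of $\kappa^0w^\alpha\xi^\beta$ in $\mathcal E$ equals the earlier coefficient of $\kappa^{|\beta|}w^\alpha\mu^\beta$, so it is small.

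At $y=0$, expand $\mathcal E$ about the constant function $u=1$:

$$\mathcal E[1+Q]=\sum_{j\ge1}\frac1{j!}\,\mathcal E_j(Q,\dots,Q),$$

where $\mathcal E_j$ is symmetric and multilinear. For $j\le J$, the coefficient of $w_1\cdots w_j$ at $\kappa=0$ is $\mathcal E_j$ evaluated on the functions $e^{\xi_r\cdot y+t\|\xi_r\|^2}$. Their $\xi$-derivatives at zero span the polynomial solutions of the heat equation. So $\mathcal E_j$ is small on any fixed such polynomials.

Consequently, if $u=1+\sum_{n\ge1}\eta^nQ_n$ is a fixed formal series of polynomial solutions, the coefficient of $\eta^J$ in $\mathcal E[u]$ is small.

**Step 3: embed the test system.** Write (13) as $v_r'=f_r(t,v_1,\dots,v_{r-1})$ for $1\le r\le d_0$. Put

$$d=d_0+2,\qquad J=2(p+1)^{d_0+1},\qquad\sigma_r=\eta^{(p+1)^r},\qquad\zeta=\eta^{J/2}.$$

Use spatial coordinates $(x_1,\dots,x_{d_0},z_1,z_2)$, and set $v_r=x_r/\sigma_r$. For a polynomial $g(t,v)$ of degree at most $p$, define

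$$U_0=\sum_r\sigma_r^2v_rf_r(t,v),\qquad U=U_0+\tfrac12\zeta z_1^2\,g(t,v).$$

Each $f_r$ has degree at most $p$. So, as a polynomial in $(t,x,z_1)$, $U$ contains only positive powers of $\eta$.

Let $\Delta'$ be the Laplacian in $(x,z_1)$. The classical sideways series

$$u_g=\sum_{n\ge0}\frac{z_2^{2n}}{(2n)!}\,(\partial_t-\Delta')^ne^{-U}$$

solves the heat equation and equals $e^{-U}$ at $z_2=0$. For each power of $\eta$ the sum is finite, so Step 2 applies to it.

Since $u_g$ is even in each of $z_1$ and $z_2$, the iterates from the origin stay in $z_1=z_2=0$. There the field is $\nabla_xU_0$, which does not depend on $g$. In the variables $v$, its components are

$$f_r+\sum_{l>r}(\sigma_l/\sigma_r)^2\,v_l\,\partial_{v_r}f_l=f_r+O(\eta).$$

The iterates thus agree with those for (13) modulo $\eta$.

**Step 4: extract the residuals.** Along these iterates the Jacobian is block diagonal, and its $x$-block does not depend on $g$. The linearized rate in $z_1$ is $\zeta g$. By the heat equation, the rate in $z_2$ is $\omega-\zeta g$, where

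$$\omega=\partial_tU_0-\Delta_xU_0+\|\nabla_xU_0\|^2=O(\eta).$$

Let $\mathcal R(\theta)$ be the scheme's amplification factor for a scalar linear equation with rate $\theta_j$ at index $j$. Expanding (3) gives

$$\log\mathcal R(\theta)=b^\top\theta-\tfrac12\theta^\top M\theta+O(\theta^3).$$

The only terms of $\mathcal E[u_g]$ that depend on $g$ are $\log\mathcal R(\zeta g)+\log\mathcal R(\omega-\zeta g)$. Hence, as formal series,

$$\mathcal E[u_g]+\mathcal E[u_{-g}]-2\mathcal E[u_0]=-2\eta^J\sum_{i,j}M_{ij}\,g^{(i)}g^{(j)}+O(\eta^{J+1}),$$

where $g^{(i)}$ is the value of $g$ at the $i$th node and iterate for (13). Taking $g=f_\varphi\pm f_\psi$ and subtracting shows that every residual of degree at most $p$ is small. That is, $\delta\lesssim B^{O(1)}\tau^{1/2}$.

The quantity (15) is also small. So either $\tau\gtrsim B^{-O(1)}$, which already gives the theorem, or $|\sum_jb_j|\ge(T_0-T_1)/2$. In the latter case Lemma 3.1 applies, and $\tau\gtrsim B^{-O(1)}\delta^2$ gives both bounds. ∎

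### A.6 An explicit identity for history three

This identity is not needed above, but it displays the obstruction for CAB directly. Let $k=3$, and define

$$\Gamma_{ij}(\theta)=\det\Bigl(\sum_l(a_{il}-a_{jl})(t_l-t_i)(t_l-\theta)\,t_l^{u+v}\Bigr)_{0\le u,v\le3}.$$

The array $m^n_{ij}$ vanishes for $|i-j|\ge3$. Among the remaining pairs, the sum over $l$ has at most three nonzero terms unless $j=i-2$. Only this case can give a nonzero determinant, and then

$$\Gamma_{i,i-2}(\theta)=V(i-4,\dots,i-1)^2\prod_{l=i-4}^{i-1}(a_{il}-a_{i-2,l})(t_l-t_i)(t_l-\theta).$$

For two such pairs, $\Gamma_{i,i-2}(t_{i'})\Gamma_{i',i'-2}(t_i)$ vanishes when $1\le|i-i'|\le4$. The kernel $m\diamond m$ vanishes when $|i-i'|\ge3$. Only $i=i'$ remains, so

$$\sum_{i,j,i',j'}(m\diamond m)_{i,j,i',j'}\,\Gamma_{ij}(t_{i'})\,\Gamma_{i'j'}(t_i)=\sum_i\bigl(M_{i,i-2}\,\Gamma_{i,i-2}(t_i)\bigr)^2 .$$

Each determinant has degree 24. By the proof of Lemma A.1(d), the left side vanishes when all residuals through degree 52 do. Order 52 would therefore force one explicit product to vanish at every step, however many steps there are. Proposition A.2 also covers the degenerate samplers for which all these products vanish.

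### A.7 Limitations

We do not claim that $O(k^5)$ is the correct growth rate, and the compactness arguments give no values for $P$ or $\lambda_K$. The hard dimensions are large, so the bounds concern asymptotic accuracy and do not predict image quality at 6–20 NFEs.

Theorem 3.3 concerns noise prediction on a fixed noise interval, started from the exact marginal. Its mixture components are wide, with a scale depending on the total weight $B$. Adaptive coefficients are covered only by Theorem 3.2. Neither theorem covers injected noise, repeated noise levels, matrix-valued coefficients, or general recombination of earlier states.
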